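\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Var}{Var}

\title{Stopping a Bessel Bridge with Power Payoff:\\ the Factor $\sqrt3$ and the Critical Dimension $35/27$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare optimal and deterministic stopping of an $\alpha$-dimensional Bessel bridge pinned at zero, with payoff $x^n$, where $\alpha,n>0$. The optimal rule earns at most $\sqrt3$ times as much as the best deterministic time, for all $n$ and all starting points, if and only if $\alpha\ge 35/27$. For the bridge started at zero the ratio always exceeds $\sqrt{1+2n/(n+\alpha+3)}$. The constants in both bounds are best possible. We also show that the additive constant in Hobson and Liu's lower bound for the stopping boundary is sharp, and we find its best improvement for $\alpha\ge1$.
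\end{abstract}

\section{Introduction}

In this paper we ask how much is gained by watching a Bessel bridge before deciding when to stop it. Let $X$ be a Bessel bridge of dimension $\alpha>0$ which is pinned at zero at time one. The Brownian excursion is the case $\alpha=3$. For $n>0$ and $(t,x)\in[0,1)\times[0,\infty)$ we compare
\[
V(t,x)=\sup_{t\le\tau\le1}\E_{t,x}[X_\tau^n]
\qquad\text{and}\qquad
D(t,x)=\max_{t\le r\le 1}\E_{t,x}[X_r^n],
\]
where $\tau$ is a stopping time and $r$ is deterministic. From the origin the best deterministic time is $1/2$. We call $R_{\alpha,n}=V(0,0)/D(0,0)$ the \emph{gain}.

The optimal stopping of bridges goes back to Shepp~\cite{Shepp}, who treated the Brownian bridge with linear payoff. Ekstr\"om and Wanntorp~\cite{EW} solved further problems with power payoffs, including those for the reflected bridge, and De Angelis and Milazzo~\cite{DM} considered an exponential payoff. The closest work to ours is that of Hobson and Liu~\cite{HL}, who determined $V$ for all $\alpha,n>0$. It is optimal to stop when $X_t^2\ge Z_{\alpha,n}(1-t)$, where $Z_{\alpha,n}$ is the root of a power series, and $V$ is expressed through a second series evaluated at this root. The main technical step in their paper is the inequality $Z_{\alpha,n}\ge(\alpha+n)/2-1$. Their solution does not indicate how accurate this inequality is, or how large $V$ is, and we know of no earlier comparison of $V$ with $D$.

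We prove three results. The first (Theorem~\ref{thm:Z}) locates the boundary: for all $\alpha,n>0$,
\[
-1<Z_{\alpha,n}-\frac{\alpha+n}{2}<1 .
\]
For $\alpha\ge1$ the constant $-1$ improves to $-1/3$, and all three constants are sharp. The second (Theorem~\ref{thm:lower}) is the lower bound
\begin{equation}\label{eq:lower}
R_{\alpha,n}>\underline R_{\alpha,n}:=\sqrt{1+\frac{2n}{n+\alpha+3}},\qquad \alpha,n>0,
\end{equation}
in which $3$ cannot be replaced by a smaller number. The third and main result (Theorem~\ref{thm:main}) is that
\[
V(t,x)\le\sqrt3\,D(t,x)\ \text{ for all $n>0$ and all $(t,x)$}
\quad\Longleftrightarrow\quad \alpha\ge\frac{35}{27}.
\]
By \eqref{eq:lower}, no smaller factor works in any dimension. Thus $\sqrt3$ is the sharp constant for the Brownian excursion, whereas the reflected Brownian bridge exceeds it. The bound does not come from a maximal inequality, since for the excursion $\E[\max_t X_t^n]/D(0,0)$ is unbounded in $n$.

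Our method is to normalise the terms of the series in \cite{HL}, which is a Kummer function, so that they form a probability distribution. The inequality of Hobson and Liu then says that a variance is non-negative. The lower bound comes from differentiating in the dimension and applying Pearson's inequality between skewness and kurtosis. The upper bound comes from a barrier for a Riccati equation, followed by an integration by parts which gains one order of accuracy.

Barrier arguments are a standard tool for ratios of Kummer functions; see Segura~\cite{Seg16,Seg24}. In particular, for $n>\alpha$ the bounds in the appendix of \cite{Seg16} give $-1<Z_{\alpha,n}-(\alpha+n)/2<0$. Sra and Karp~\cite{SK} bound the inverse of such a ratio, and Kalmykov and Karp~\cite{KK} give two-sided bounds for the Kummer function itself. At the critical dimension we need an inequality which holds for every $n$ and has relative error $O(n^{-2})$, and we derive this directly.

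\section{The optimal boundary}

\begin{definition}
For $\alpha>0$, the $\alpha$-dimensional Bessel bridge is $X=\sqrt Q$, where $Q$ is the non-negative solution of
\[
dQ_t=\Big(\alpha-\frac{2Q_t}{1-t}\Big)dt+2\sqrt{Q_t}\,dW_t,\qquad t<1,
\]
and $Q_1=0$. Here $W$ is a standard Brownian motion.
\end{definition}

Throughout we write
\[
a=\frac n2,\qquad b=\frac\alpha2,\qquad s=a+b,\qquad \beta=b-\frac12,\qquad
M(z)=\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{z^j}{j!},
\]
where $(a)_j=a(a+1)\cdots(a+j-1)$. The Kummer function $M$ solves $zM''+(b-z)M'-aM=0$. We use the following result, in which $M(z)$ is the power series of \cite{HL} evaluated at $2z$.

\begin{theorem}[Hobson and Liu {\cite[Corollary 3.3 and Theorem 3.6]{HL}}]\label{thm:HL}
The equation $zM'(z)=aM(z)$ has a unique positive root $z^*$. Set $Z=Z_{\alpha,n}=2z^*$. If $x^2<Z(1-t)$ then
\[
V(t,x)=(1-t)^a\frac{Z^a}{M(z^*)}\,M\Big(\frac{x^2}{2(1-t)}\Big),
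\]
and otherwise $V(t,x)=x^n$.
\end{theorem}

For $z>0$ let $N$ be a random variable with $\PP(N=j)=(a)_jz^j/((b)_j\,j!\,M(z))$. Comparing consecutive probabilities gives, for any $f$ of polynomial growth,
\begin{equation}\label{eq:stein}
\E[N(N+b-1)f(N)]=z\,\E[(N+a)f(N+1)].
\end{equation}
The $j$th cumulant of $N$ is $(z\frac{d}{dz})^j\log M$. Put
\[
u=\E[N]=\frac{zM'(z)}{M(z)},\qquad k=\frac{\Var N}{\E[N]}=\frac zu\frac{du}{dz}>0 .
\]
Then $u$ increases from $0$ to $\infty$, and $du/dz=a/b$ at $z=0$. We may therefore regard $z$ and $k$ as smooth functions of $u\in[0,\infty)$, with $k(0)=1$. Taking $f=1$ in \eqref{eq:stein} we find
\begin{equation}\label{eq:riccati}
z(u+a)=u(u+b-1+k).
\end{equation}
The point $z^*$ corresponds to $u=a$. Hence, with $\kappa=k(a)$,
\begin{equation}\label{eq:Zk}
Z=s-1+\kappa .
\end{equation}
Since $\kappa>0$, this already recovers \cite[Proposition 3.5]{HL}.

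To go further we need an equation for $k$. For $u>0$ define
\[
w=\frac{u}{u+2a},\qquad k_0=\frac{1+w}2=\frac{u+a}{u+2a},\qquad m=\beta+\frac w2,\qquad y=u(k-k_0),
\]
and
\begin{equation}\label{eq:L}
L=\log\frac{z(u+a)}{u^2}=\log\Big(1+\frac{b-1+k}{u}\Big)=\log\Big(1+\frac mu+\frac y{u^2}\Big).
\end{equation}
Primes on these functions denote derivatives in $u$. From $(\log z)'=1/(uk)$ we obtain
\begin{equation}\label{eq:odeL}
uL'=\frac1k-\frac1{k_0}.
\end{equation}
Since $uw'=w(1-w)$, an equivalent form is
\begin{equation}\label{eq:odey}
y'=\beta+\frac{w^2}{2}+\frac{2y}{u}-\frac{y\,e^L}{kk_0}.
\end{equation}
The following comparison estimates are proved in the appendix.

\begin{lemma}\label{lem:barrier}
\begin{enumerate}
\item[(i)] For all $u>0$ we have $k<1+u/a$.
\item[(ii)] If $b\ge1/2$ then $y>0$ for all $u>0$.
\item[(iii)] Let $B=4b+13$. If $a>2B$ then $|y|<B$ for all $u\ge B$.
\end{enumerate}
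\end{lemma}

\begin{lemma}\label{lem:NB}
Fix $a$, take $z=z^*$, and let $b\to\infty$. Then $z^*/b\to1/2$ and $M(z^*)\to2^a$. All moments of $N$ have finite limits, and its second and third cumulants tend to $2a$ and $6a$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:barrier}(i) we have $0<\kappa<2$, so \eqref{eq:Zk} gives $z^*/b\to1/2$. The $j$th term of $M(z^*)$ therefore tends to $(a)_j2^{-j}/j!$, and for large $b$ it is at most $(a)_j(2/3)^j/j!$. By dominated convergence, $M(z^*)\to2^a$ and the moments of $N$ tend to those of the negative binomial law with parameters $a$ and $1/2$.
\end{proof}

\begin{theorem}\label{thm:Z}
Let $\Delta_{\alpha,n}=Z_{\alpha,n}-(\alpha+n)/2$. Then $-1<\Delta_{\alpha,n}<1$ for all $\alpha,n>0$, and $\Delta_{\alpha,n}>-1/3$ if $\alpha\ge1$. Moreover
\[
\lim_{\alpha\downarrow0}\Delta_{\alpha,2}=-1,\qquad
\lim_{\alpha\to\infty}\Delta_{\alpha,n}=1\ \text{ for each $n$},\qquad
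\lim_{n\to\infty}\Delta_{\alpha,n}=-\frac13\ \text{ for each $\alpha$}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Zk} and $k_0(a)=2/3$ we have $\Delta_{\alpha,n}=\kappa-1=-\frac13+y(a)/a$. The inequalities and the third limit now follow from Lemma~\ref{lem:barrier}, and the second limit follows from Lemma~\ref{lem:NB}. If $n=2$ then $z^*$ solves $\sum_{j\ge2}(j-1)z^j/(b)_j=1$. Hence $(z^*)^2\le b(b+1)\to0$ as $b\downarrow0$, which gives the first limit.
\end{proof}

\begin{remark}
If $\alpha=n$ then $M(z)=e^z$, the variable $N$ is Poisson, and $Z=n$. The value $\sqrt n$ stated for this example in \cite{HL} is the threshold constant for $X$, that is, $\sqrt Z$.
\end{remark}

\section{A lower bound for the value}

For the bridge started at the origin, $Q_r/(2r(1-r))$ has the gamma distribution with shape $b$ and unit scale. Hence $D(0,0)=\E[X_{1/2}^n]=2^{-a}\Gamma(a+b)/\Gamma(b)$. The logarithmic derivative of $z^a/M(z)$ is $(a-u)/z$, so this function increases on $[0,z^*]$ and decreases afterwards. By Theorem~\ref{thm:HL},
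\begin{equation}\label{eq:R}
R_{\alpha,n}=\frac{\Gamma(b)}{\Gamma(a+b)}\,\frac{(4z^*)^a}{M(z^*)}
=\frac{\Gamma(b)}{\Gamma(a+b)}\max_{z>0}\frac{(4z)^a}{M(z)} .
\end{equation}
We first show that no other starting point gives a larger ratio.

\begin{prop}\label{prop:start}
For all $\alpha,n>0$ and $(t,x)\in[0,1)\times[0,\infty)$ we have $V(t,x)\le R_{\alpha,n}D(t,x)$.
\end{prop}

\begin{proof}
By scaling, $D(t,x)=(1-t)^a\,d\big(x^2/(2(1-t))\big)$ for some function $d>0$ with $d(z)\ge(2z)^a$. Since $\E_{0,x}[X_r^n]$ is jointly continuous in $(r,x)\in[0,1]\times[0,\infty)$, the function $d$ is continuous. In the stopping region $V=D$. By Theorem~\ref{thm:HL} it is therefore enough to show that $d/M$ is non-decreasing on $[0,z^*]$.

Suppose not. Then there are $0\le z_0<z_1\le z^*$ and $c>0$ such that $d\le cM$ on $[0,z_1]$, with equality at $z_0$ and strict inequality at $z_1$. Put $Y_t=Q_t/(2(1-t))$, start from $Y_0=z_0$, and let $r<1$ be an optimal deterministic time. We cannot have $r=0$, because then
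\[
c=\frac{(2z_0)^a}{M(z_0)}<\frac{(2z_1)^a}{M(z_1)}\le\frac{d(z_1)}{M(z_1)} .
\]
Let $\sigma$ be the minimum of $r$ and the first time that $Y$ hits $z_1$. As $Y_r$ has unbounded support, $\PP(Y_\sigma=z_1)>0$. By It\^o's formula and Kummer's equation, $(1-t)^aM(Y_t)$ is a local martingale, and it is bounded up to time $\sigma$. The strong Markov property gives the contradiction
\[
cM(z_0)=\E[X_r^n]\le\E[(1-\sigma)^ad(Y_\sigma)]<c\,\E[(1-\sigma)^aM(Y_\sigma)]=cM(z_0).\qedhere
\]
\end{proof}

For the rest of this section $N$ is taken at $z=z^*$. Let $\xi=N-a$, so that $\E[\xi]=0$ and $\E[\xi^2]=a\kappa$, and let $\gamma=\E[\xi^3]/\E[\xi^2]$.

\begin{lemma}\label{lem:pearson}
We have $2(s-1)=\kappa(s+2a-3-\kappa+2\gamma)$ and $\gamma\le1+\kappa$.
\end{lemma}

\begin{proof}
Write $C_j$ for the cumulants of $N$. Equation \eqref{eq:riccati} reads $C_2=z(u+a)-u(u+b-1)$. Apply $z\frac d{dz}$ once and twice, and then set $u=a$ and $z=Z/2$. With $A=2a+b-1-Z/2$ the results are
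\[
C_3+AC_2=aZ,\qquad C_4+2C_2^2+AC_3=aZ(1+\kappa).
\]
The first says that $\gamma+A=Z/\kappa$, which by \eqref{eq:Zk} is the stated identity. Pearson's inequality, that is, Cauchy--Schwarz for the covariance of $\xi$ and $\xi^2$, gives $C_4+2C_2^2=\Var(\xi^2)\ge C_3^2/C_2=\gamma C_3$. Hence $aZ(1+\kappa)\ge C_3(\gamma+A)=aZ\gamma$.
\end{proof}

By the implicit function theorem $z^*$ is smooth in $b$. As it is the maximiser in \eqref{eq:R}, we may hold it fixed when we differentiate. With $\psi=\Gamma'/\Gamma$ this gives
\begin{equation}\label{eq:J}
J:=-\frac{\partial}{\partial b}\log R_{\alpha,n}=\psi(s)-\E[\psi(s+\xi)].
\end{equation}
In the appendix we deduce the following estimate from Lemma~\ref{lem:pearson}.

\begin{prop}\label{prop:J}
For all $a,b>0$ we have $\displaystyle J>\frac{a}{(s+\frac32)(s+2a+\frac32)}$.
\end{prop}

\begin{theorem}\label{thm:lower}
Fix $n>0$. Both $R_{\alpha,n}$ and $R_{\alpha,n}/\underline R_{\alpha,n}$ are strictly decreasing in $\alpha$, with limit $1$. In particular \eqref{eq:lower} holds for every $\alpha>0$. If the number $3$ in \eqref{eq:lower} is replaced by any $c<3$, then the inequality fails for all sufficiently large $\alpha$.
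\end{theorem}

\begin{proof}
The right-hand side in Proposition~\ref{prop:J} is positive and equals $-\frac{\partial}{\partial b}\log\underline R_{\alpha,n}$. This proves both monotonicity statements. By Lemma~\ref{lem:NB} and \eqref{eq:R}, $R_{\alpha,n}\to1$ as $b\to\infty$.

For the last claim we expand \eqref{eq:J} as $b\to\infty$. The moment $\E[\xi^4]$ stays bounded, and $\psi^{(4)}=O(b^{-4})$ on $[b,\infty)$. Taylor's theorem gives
\[
J=-\frac{a\kappa}{2}\psi''(s)-\frac{a\kappa\gamma}{6}\psi'''(s)+O(s^{-4})
=\frac{a\kappa}{2s^2}\Big(1+\frac{1-2\gamma/3}{s}\Big)+O(s^{-4}).
\]
By Lemma~\ref{lem:NB}, $\kappa\to2$ and $\gamma\to3$, so Lemma~\ref{lem:pearson} yields $\kappa/2=(s-1)/(s+2a+1+o(1))$. Therefore $J=as^{-2}-a(2a+3)s^{-3}+o(s^{-3})$, and integrating from $b$ to infinity,
\[
\log R_{\alpha,n}=\frac as-\frac{a(2a+3)}{2s^2}+o(s^{-2}).
\]
The function $\frac12\log(1+2n/(n+\alpha+c))$ has the same expansion with $2a+c$ in place of $2a+3$. If $c<3$ it is eventually the larger of the two.
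\end{proof}

\section{An upper bound and the critical dimension}

We now write the gain as an integral in $u$. The function $I(u)=u\log z-\log M(z)$ has derivative $\log z=\log\frac{u^2}{u+a}+L$, and by \eqref{eq:R}
\[
\log R_{\alpha,n}=I(a)+a\log4+\log\frac{\Gamma(b)}{\Gamma(a+b)} .
\]
For fixed $a$ and $b$, both $M(z)$ and $M'(z)$ equal $\frac{\Gamma(b)}{\Gamma(a)}e^zz^{a-b}(1+O(1/z))$ as $z\to\infty$; see \cite[\S13.7]{DLMF}. Thus $u=z+O(1)$ and $L\to0$. As $U\to\infty$ we then have
\begin{align*}
I(U)&=U\log U-U+(b-a)\log U+\log\frac{\Gamma(a)}{\Gamma(b)}+o(1),\\
\int_a^U\log\frac{u^2}{u+a}\,du&=U\log U-U-a\log U+a\log4+o(1).
\end{align*}
Subtracting, we arrive at
\begin{equation}\label{eq:integral}
\log R_{\alpha,n}=\log\frac{a^b\,\Gamma(a)}{\Gamma(a+b)}+\int_a^\infty\Big(\frac bu-L\Big)du .
\end{equation}
Integrals to infinity are understood as improper integrals.

By \eqref{eq:L}, a first approximation to $L$ is
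\[
\ell=\frac mu=\frac\beta u+\frac1{2(u+2a)} .
\]
The error involves the unknown function $y$, but in the combination $L+k_0^2L'$ the leading term in $y$ cancels. Indeed, if $\eta=y/u^2$ and $\theta=k_0/u$, then \eqref{eq:L} and \eqref{eq:odeL} give
\begin{equation}\label{eq:rho}
\rho:=L+k_0^2L'-\ell+\frac{\ell^2}2=\log(1+\ell+\eta)-\frac{\theta\eta}{\theta+\eta}-\ell+\frac{\ell^2}{2}.
\end{equation}
We also put
\[
G(a)=\log\frac{a^b\,\Gamma(a)}{\Gamma(a+b)}-\frac{b(1-b)}{2a}.
\]
By Stirling's series, $G(a)=O(a^{-2})$ as $a\to\infty$ with $b$ fixed.

\begin{lemma}\label{lem:identity}
For all $\alpha,n>0$,
\begin{equation}\label{eq:key}
\log\frac{R_{\alpha,n}}{\sqrt3}=\frac{35/27-\alpha}{3n}+G(a)-\int_a^\infty\rho\,du-\frac49(L-\ell)(a)-\int_a^\infty(k_0^2)'(L-\ell)\,du .
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:integral} write
\[
\frac bu-L=\Big(\frac bu-\ell\Big)+\Big(\frac{\ell^2}2+k_0^2\ell'\Big)-\rho+k_0^2(L-\ell)'.
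\]
The first bracket equals $\frac12(\frac1u-\frac1{u+2a})$ and integrates to $\log\sqrt3$. For the second put $v=u/a$ and $p=1/(v+2)$. Using $k_0=1-p$ and $k_0/v=\frac12(\frac1v+p)$ we get
\[
a^2\Big(\frac{\ell^2}2+k_0^2\ell'\Big)=\frac{2\beta^2-\beta}{4v^2}-\frac{2\beta+3}{8}p^2+p^3-\frac{p^4}{2}.
\]
The integrals of $v^{-2},p^2,p^3,p^4$ over $v\ge1$ are $1,\frac13,\frac1{18},\frac1{81}$. So the second bracket integrates to
\[
\frac1a\Big(\frac{\beta^2}2-\frac18-\frac\beta3+\frac4{81}\Big)=-\frac{b(1-b)}{2a}+\frac{35/27-\alpha}{3n}.
\]
Finally, integrate $k_0^2(L-\ell)'$ by parts, using $k_0(a)=2/3$ and $L-\ell\to0$.
\end{proof}

When $\alpha=35/27$ the first term on the right of \eqref{eq:key} vanishes, and the sign depends on the remaining terms. We estimate these in the appendix, with the following outcome.

\begin{prop}\label{prop:critical}
If $\alpha=35/27$ then $R_{\alpha,n}<\sqrt3$ for every $n>0$.
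\end{prop}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] If $\alpha\ge35/27$ then $V(t,x)<\sqrt3\,D(t,x)$ for all $n>0$ and all $(t,x)\in[0,1)\times[0,\infty)$.
\item[(ii)] For each fixed $\alpha>0$, as $n\to\infty$,
\[
R_{\alpha,n}=\sqrt3\,\Big(1+\frac{35/27-\alpha}{3n}+O(n^{-2})\Big).
\]
\end{enumerate}
Consequently the constant in (i) is best possible for each $\alpha\ge35/27$, and if $\alpha<35/27$ then $V(0,0)>\sqrt3\,D(0,0)$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:critical}, the monotonicity in Theorem~\ref{thm:lower}, and Proposition~\ref{prop:start}.

For (ii), fix $b$ and let $a$ be large. By Lemma~\ref{lem:barrier}(iii), for $u\ge a$ we have $\ell=O(u^{-1})$ and $\eta=O(u^{-2})$, with constants which depend only on $b$. Also $\theta\ge1/(2u)$. Hence
\[
L=\ell+\eta-\frac{\ell^2}2+O(u^{-3}),\qquad \eta-\frac{\theta\eta}{\theta+\eta}=\frac{\eta^2}{\theta+\eta}=O(u^{-3}).
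\]
It follows that $L-\ell=O(u^{-2})$ and, by \eqref{eq:rho}, that $\rho=O(u^{-3})$. Since $k_0^2$ is increasing and bounded by $1$, each of the last four terms in \eqref{eq:key} is $O(a^{-2})$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\alpha\ge35/27$.
\begin{enumerate}
\item[(i)] For every $n>0$ we have $1<R_{\alpha,n}/\underline R_{\alpha,n}<\sqrt{1+3/n}$.
\item[(ii)] Let $\phi(x)=\int_{[0,\infty)}x^n\mu(dn)$ for a $\sigma$-finite positive measure $\mu$; for example, $\phi(x)=e^{\lambda x}$ with $\lambda>0$. Then
\[
\sup_\tau\E_{0,0}[\phi(X_\tau)]\le\sqrt3\,\E_{0,0}[\phi(X_{1/2})].
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lower} the ratio in (i) exceeds $1$ and is largest at $\alpha=35/27$. There its square is less than $3/\underline R_{\alpha,n}^2=1+232/(81n+116)<1+3/n$. For (ii), integrate the inequality $\E_{0,0}[X_\tau^n]\le\sqrt3\,\E_{0,0}[X_{1/2}^n]$ against $\mu$.
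\end{proof}

\begin{remark}
No constant works in all dimensions, even for the linear payoff. Take $n=1$ and $z=b\le1/2$ in \eqref{eq:R}. Then $M(b)\le1+\sum_{j\ge1}b^{j-1}\le3$, so $R_{\alpha,1}\ge\frac23\sqrt b\,\Gamma(b)/\Gamma(b+\frac12)\to\infty$ as $\alpha\downarrow0$.
\end{remark}

\begin{remark}
Corollary~\ref{cor:main}(ii) does not extend to all increasing convex payoffs, with any constant. For the Brownian excursion, $X_{1/2}$ has density proportional to $x^2e^{-2x^2}$, while by \cite{Chung,Kennedy}
\[
\PP\Big(\max_tX_t>x\Big)=2\sum_{j\ge1}(4j^2x^2-1)e^{-2j^2x^2}.
\]
Let $\phi(x)=(x-K)^+$ with $K$ large. The best deterministic time is $1/2$ and earns $O(e^{-2K^2})$. Stopping on hitting $K+1/K$ earns an amount of order $Ke^{-2K^2}$.

The same formulae show that $\PP(\max_tX_t>x)/\PP(X_{1/2}>x)\to\infty$ as $x\to\infty$. Hence $\E[\max_tX_t^n]/D(0,0)\to\infty$ as $n\to\infty$, as claimed in the introduction.
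\end{remark}

\appendix
\section{Proofs of the Technical Results}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
(i) Equation \eqref{eq:odeL} can be written as
\[
\frac{u(1+k')}{u+b-1+k}=\frac1k-\frac a{u+a},
\]
where the denominator on the left is positive by \eqref{eq:riccati}. Dividing by $u$ and letting $u\downarrow0$ gives $k'(0)=(b-a)/(a(b+1))<1/a$. So the claim holds for small $u>0$. At a first point of equality we would have $k'\ge1/a$, but there the equation gives $k'=-1$.

(ii) We have $y/u\to1/2$ as $u\downarrow0$. At a first positive zero of $y$ we would have $y'\le0$, but \eqref{eq:odey} gives $y'=\beta+w^2/2>0$.

(iii) At $u=B$ we have $0<k<3/2$ by (i), and $1/2<k_0<1$. Hence $|y(B)|<B$. Suppose that $u>B$ is the first point at which $|y|=B$. There $k<2$ and $e^L>1-1/u>1/2$. The last term in \eqref{eq:odey} thus has modulus greater than $B/4>b+3$, while the other terms sum to at most $b+3$ in modulus. So $yy'<0$, which is impossible at such a first point.
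\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:J}]
Note that $s+\xi=b+N>0$. By the series for $\psi$ and $\E[\xi]=0$ we have $J=\sum_{j\ge0}J_j$, where
\[
J_j=\E\Big[\frac1{s+j+\xi}\Big]-\frac1{s+j}=\frac1{(s+j)^2}\,\E\Big[\frac{\xi^2}{s+j+\xi}\Big]>0 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:pearson}, for every $\lambda\in(0,\kappa]$,
\[
J_j\ge\frac{a\kappa}{(s+j)^2(s+j+\gamma)}\ge\frac{a\kappa}{(s+j)^2(s+j+1+\kappa)}\ge\frac{a\lambda}{(s+j)^2(s+j+1+\lambda)} .
\]
For $g\ge1/2$ and $x>0$ we have
\[
\frac1{x^2(x+3g)}>\frac{x+g}{((x+g)^2-\frac14)^2}=\frac1{2(x+g-\frac12)^2}-\frac1{2(x+g+\frac12)^2},
\]
because after clearing denominators the difference is $(g^2-\frac14)^2+g(4g^2-1)x+(3g^2-\frac12)x^2$. Taking $g=(1+\lambda)/3$ and summing over $x=s+j$ gives
\begin{equation}\label{eq:Jlambda}
J>\frac{a\lambda}{2\big(s+\frac{2\lambda-1}6\big)^2}\qquad\text{whenever }\tfrac12\le\lambda\le\kappa .
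\end{equation}
Let $P(\lambda)=\lambda(\lambda+s+2a-1)-2(s-1)$. Lemma~\ref{lem:pearson} shows that $P(\kappa)\ge0$. There are three possibilities.

\medskip\noindent{\bf Case 1: $\kappa\ge\frac12$ and $P(\frac12)\le0$.}
Let $\lambda\in[\frac12,\kappa]$ be a root of $P$. Then
\[
\lambda\big(s+2a+\tfrac32\big)=2s-2+\tfrac52\lambda-\lambda^2,\qquad s(2-\lambda)=\lambda^2-\lambda+2+2a\lambda .
\]
Using these two relations in turn,
\begin{align*}
\lambda\big(s+2a+\tfrac32\big)\big(s+\tfrac32\big)-2\big(s+\tfrac{2\lambda-1}6\big)^2
&=s(2-\lambda)\big(\lambda+\tfrac56\big)-\tfrac{31}{18}\lambda^2+\tfrac{143}{36}\lambda-\tfrac{55}{18}\\
&\ge\lambda^3-\tfrac{17}9\lambda^2+\tfrac{185}{36}\lambda-\tfrac{25}{18}\\
&\ge\lambda(\lambda-1)^2+4\lambda-2\ \ge\ 0 .
\end{align*}
The result follows from \eqref{eq:Jlambda}.

\medskip\noindent{\bf Case 2: $\kappa\ge\frac12$ and $P(\frac12)>0$.}
With $\lambda=\frac12$, \eqref{eq:Jlambda} gives $J>a/(4s^2)$. So we need $(s+\frac32)(s+2a+\frac32)\ge4s^2$, which is clear if $s\le\frac32$. The condition $P(\frac12)>0$ says that $s+2a+\frac32>4s-2$. Hence for $s>\frac32$ the product exceeds $4s^2+4s-3>4s^2$.

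\medskip\noindent{\bf Case 3: $\kappa<\frac12$.}
If $s>1$ then $P(\kappa)\ge0$ and $a<s$ imply $2(s-1)<\frac12(3s-\frac12)$. Thus in any event $s<\frac72$. Take $f(j)=1/(j+b-1)$ for $j\ge1$ in \eqref{eq:stein}. This gives $a=z^*\E[(N+a)/(N+b)]$, which by \eqref{eq:Zk} rearranges to
\[
(a-b)J_0=\frac{2a(1-\kappa)}{sZ}>\frac a{s^2}.
\]
Here we used $Z<s$. As $J_0>0$, it follows that $J>J_0>1/s^2$. Since $s<\frac72$ and $a<s$,
\[
\frac1{s^2}>\frac1{3(s+\frac32)}>\frac{a}{(s+\frac32)(s+2a+\frac32)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Here $b=35/54$ and $\beta=4/27$.

\medskip\noindent{\bf Case 1: $a\le1$.}
Let $V_2$ denote $V(0,0)$ for $n=2$. For that power $M(z)=\sum_jz^j/(b)_j$. Keeping four terms and using $z^2\ge1.6z-0.64$,
\[
\frac{M(z)}z\ge\frac1z+1.54+0.93z+0.35z^2\ge\frac1z+1.49z+1.316>3.75 .
\]
Hence $2V_2=\max_z4z/M(z)<16/15$. By Jensen's inequality, $V(0,0)\le V_2^a$ for $a\le1$. Convexity of $\Gamma$ gives $\Gamma(1+b)\le\frac{19}{27}\Gamma(\frac32)+\frac8{27}\Gamma(2)<0.92$, so that $\Gamma(b)<1.42$. Also $\Gamma>0.88$ on $(0,\infty)$. Therefore
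\[
R_{\alpha,n}\le(2V_2)^a\frac{\Gamma(b)}{\Gamma(a+b)}<\frac{16}{15}\cdot\frac{1.42}{0.88}<1.73<\sqrt3 .
\]

\medskip\noindent{\bf Case 2: $a\ge1$.}
We shall prove that
\begin{equation}\label{eq:claims}
L\ge\ell\ \text{ on }[a,\infty),\qquad (L-\ell)(a)>\frac1{48a^2},\qquad -\int_a^\infty\rho\,du<\frac1{108a^2},\qquad G(a)\le0 .
\end{equation}
Since $k_0$ is increasing and $\frac49\cdot\frac1{48}=\frac1{108}$, the right-hand side of \eqref{eq:key} is then negative, as required.

\smallskip\emph{Step 1: a barrier.}
Let $c=4/15$. We claim that $y>cw$ for all $u>0$. This holds for small $u$, since $y/w\to a$ as $u\downarrow0$. Put $\delta=cw/u=c/(u+2a)\le2/15$ and $\nu=\beta+w^2/2$. At a first point where $y=cw$ we have $y'\le cw'$. There $k=k_0+\delta$ and $cw'=\delta(1-w)$, so \eqref{eq:odey} gives
\begin{align*}
kk_0(y'-cw')&=k_0(k_0+\delta)(\nu+2k_0\delta)-cw-\delta(m+\delta)\\
&\ge(k_0^2\nu-cw)+\delta\big[2k_0^3-m-\delta(1-2k_0^2)\big].
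\end{align*}
The square bracket is positive, because $2k_0^3-m\ge\frac14-\frac4{27}>\frac1{15}$ and $\delta(1-2k_0^2)\le\frac\delta2\le\frac1{15}$. Moreover
\[
216(k_0^2\nu-cw)=27w^4+6w(3w-1)^2+\Big(71w^2-\frac{238}5w+8\Big)>0,
\]
as the quadratic has negative discriminant. Thus $y'>cw'$, a contradiction.

\smallskip\emph{Step 2: the bounds on $L-\ell$.}
Let $u\ge a$, so that $\frac13\le w<1$, and put $\varepsilon=(m+\delta)/u$. By Step 1, $L\ge\log(1+\varepsilon)$. We use the inequality
\begin{equation}\label{eq:log}
\log(1+x)\ge\frac{2x}{2+x},\qquad x\ge0,
\end{equation}
together with $\delta=c(1-w)/(2a)\le c(1-w)/2$. These give
\[
L-\ell\ge\frac{2cw-m(m+\delta)}{u^2(2+\varepsilon)}\ge\frac{2cw-m\big(m+\frac c2(1-w)\big)}{u^2(2+\varepsilon)} .
\]
The last numerator is a concave quadratic in $w$. It equals $739/14580$ at $w=\frac13$ and $\frac8{15}-(\frac{35}{54})^2>0$ at $w=1$. Hence $L\ge\ell$. At $u=a$ we have $w=\frac13$ and $\varepsilon\le109/270$, so $a^2(L-\ell)(a)\ge739/35046>1/48$.

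\smallskip\emph{Step 3: the integral of $\rho$.}
Note that $\theta=\frac12(\frac1u+\frac1{u+2a})$ and $k_0-m=\frac{19}{54}$. For $u\ge a\ge1$ we therefore have
\[
\theta\le\frac23,\qquad \frac{17}{36}\,\theta\le\ell\le\frac{17}{54},\qquad
\Big(1-\frac\theta2\Big)(1+\ell)\ge1-\frac\theta{36}-\frac{17\theta^2}{72}\ge\frac{71}{81}>\frac78 .
\]
By Step 1, $\eta>0$. Applying \eqref{eq:log} with $x=\eta/(1+\ell)$ and then minimising the numerator in $\eta$,
\begin{align*}
\log\frac{1+\ell+\eta}{1+\ell}-\frac{\theta\eta}{\theta+\eta}
&\ge\frac{(1-\frac\theta2)\eta^2-\theta\ell\eta}{(1+\ell+\frac\eta2)(\theta+\eta)}\\
&\ge-\frac{\theta\ell^2}{4(1-\frac\theta2)(1+\ell)}\ \ge\ -\frac27\theta\ell^2 .
\end{align*}
Since $0<\ell<\frac13$ we also have $\log(1+\ell)-\ell+\frac12\ell^2\ge\frac13\ell^3-\frac14\ell^4\ge\frac14\ell^3$. By \eqref{eq:rho},
\[
-\rho\le\ell^2\Big(\frac{2\theta}7-\frac\ell4\Big)=\frac{\ell^2}u\Big(\frac{k_0}{28}+\frac{19}{216}\Big)\le\frac{\ell^2}{8u}.
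\]
Partial fractions give
\[
a^2\int_a^\infty\frac{\ell^2}{u}\,du=\frac{\beta^2+\beta}2-\frac1{24}+\Big(\frac1{16}-\frac\beta4\Big)\log3=0.0713\ldots<\frac2{27},
\]
and the third claim in \eqref{eq:claims} follows.

\smallskip\emph{Step 4: the sign of $G$.}
With $x=1/a$,
\[
G(a)-G(a+1)=\log(1+bx)-b\log(1+x)-\frac{b(1-b)x^2}{2(1+x)} .
\]
The right-hand side vanishes at $x=0$. Its derivative in $x$ is
\[
\frac{b(1-b)x}{1+x}\Big(\frac1{1+bx}-\frac{1+x/2}{1+x}\Big),
\]
which is non-positive because $\frac12\le b\le1$. Hence $G(a)\le\lim_{j\to\infty}G(a+j)=0$. This proves \eqref{eq:claims} and the proposition.
\end{proof}

\end{document}
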